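# The Optimal Bandwidth for a Square Integrable Density: Existence, Limit and Rate of Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bandwidth, scalar or matrix, that minimizes the exact mean integrated squared error of a kernel density estimator on $\mathbb R^d$. For any square integrable density and any integrable, square integrable kernel, it exists for all large sample sizes, and its limit points are zero-bias matrices of maximal determinant. In particular, the optimal scalar bandwidth always converges. For bounded kernels that are continuous at zero and vanish at infinity, the known sufficient condition for existence at every density is also necessary. For a class of kernels of order $k$ that includes the Gaussian kernel, $n^{1/(2k+d)}$ times the optimal scalar bandwidth has a finite limit, with no smoothness assumption on the density. For the kernels proportional to $(1-|x|^2)_+^p$, $p\ge0$, this holds if and only if $p>(d-1)/2$, and for the other values of $p$ we find the sharp worst-case rate.

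**Key words and phrases:** Bandwidth matrix, Epanechnikov kernel, exact mean integrated squared error, Löwner ellipsoid, oversmoothing, superkernel.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and let $K$ be a kernel, that is, an integrable function with integral one. For a symmetric positive definite matrix $A$, the kernel estimator is

$$f_{n,A}(x)=\frac1{n\det A}\sum_{i=1}^nK\big(A^{-1}(x-X_i)\big).$$

Throughout, $f,K\in\mathcal L_2$, and $R(\psi)=\int\psi^2$. We fix a closed convex cone $\mathcal A$ of symmetric positive semidefinite matrices containing the identity, and call its nonsingular members *bandwidths*. The usual choices are the *scalar* bandwidths $A=hI$, which we identify with $h$, the diagonal ones, and the *full* ones, for which there is no constraint. The bandwidth matrix of the multivariate literature is $A^2$ (see Duong and Hazelton (2005)).

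A bandwidth is *optimal* if it minimizes the mean integrated squared error (MISE)

$$M_{f,n}(A)=E_f\int[f_{n,A}(x)-f(x)]^2dx$$

among all bandwidths. We write $A_{0,n}$ for an arbitrary optimal bandwidth and put $h_{0,n}=(\det A_{0,n})^{1/d}$. Three questions arise. When does $A_{0,n}$ exist? What is its limit? If the limit is zero, how fast is it approached?

The closest earlier work is Chacón, Montanero, Nogales and Pérez (2007), referred to below as CMNP. For $d=1$ they proved existence when $K$ is bounded, continuous at zero and satisfies

$$R(K)<2K(0).\tag{1}$$

For such kernels they showed that $nh_{0,n}\to\infty$ and that $h_{0,n}$ need not tend to zero, and they computed its limit under extra conditions on the Fourier transform of $f$ or of $K$. Conditions of the same kind are used by Chacón, Montanero and Nogales (2007) and, for distribution functions, by Chacón, Monfort and Tenreiro (2014).

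The third question has a classical answer for smooth densities (Wand and Jones (1995); see Kabgani and Lotfian (2026) for a treatment with weak derivatives). For rough densities, MISE asymptotics are available when the singularities have a specified form (van Eeden (1985), Cline (1990)), and Hjort and Ushakov (1999) give finite-sample upper bounds for the MISE. We know of no earlier result on the rate of $h_{0,n}$ that covers all square integrable densities.

Section 2 shows that (1) is not needed for large samples and is sharp for a fixed sample size. Section 3 removes all the extra conditions from the limit theorem of CMNP and extends it to matrices. Section 4 gives, for a class of finite order kernels, rates valid for every $f\in\mathcal L_2$. One might expect that roughness of $f$ can only reduce the optimal bandwidth below its usual order $n^{-1/(d+4)}$. For scalar bandwidths, this turns out to be true for the Gaussian kernel, false for the uniform kernel, and true for the spherical Epanechnikov kernel exactly when $d\le2$. Section 5 contains the proofs.

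## 2. Existence of an Optimal Bandwidth

Write $\varphi_L(t)=\int e^{it\cdot x}L(x)dx$ and $q(u)=|1-\varphi_K(u)|^2$. Let $\mu_f(dt)=(2\pi)^{-d}|\varphi_f(t)|^2dt$, an even measure of mass $R(f)$. Parseval's identity gives the familiar decomposition

$$M_{f,n}(A)=B_f(A)+\frac1n\Big[\frac{R(K)}{\det A}-Q_f(A)\Big],\tag{2}$$

where

$$B_f(A)=\int q(At)\,\mu_f(dt),\qquad Q_f(A)=\int|\varphi_K(At)|^2\mu_f(dt).$$

The first term of (2) is the integrated squared bias. The second is the integrated variance, so it is nonnegative. Both $B_f$ and $Q_f$ are defined for singular $A$ as well.

**Theorem 1.** *Let $K\in\mathcal L_2$ be a kernel.*

(a) *For every density $f\in\mathcal L_2$ there is an integer $n_0(f)\ge1$ such that an optimal bandwidth exists if and only if $n\ge n_0(f)$.*

(b) *Let $K$ be bounded and continuous at zero. If* (1) *holds, then $n_0(f)=1$ for every $f\in\mathcal L_2$.*

(c) *Let $K$ be bounded and continuous at zero and, unless the bandwidths are scalar, let $K(x)\to0$ as $|x|\to\infty$. If $R(K)\ge2K(0)$, then for every $n$ there is a bounded scale mixture $f$ of normal densities with $n_0(f)>n$.*

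Part (b) is the matrix version of Theorem 1 of CMNP, and its proof uses their expansion for large bandwidths. Part (c) is the converse, including the case of equality.

## 3. Limit of the Optimal Bandwidth

Let $\Sigma_f$ be the closure of $\{\varphi_f\ne0\}$ and let $F_K=\{u:\varphi_K(u)=1\}$. The set $\Sigma_f$ contains a neighborhood of zero, and $F_K$ is compact. If $F_K$ contains a neighborhood of zero, $K$ is called a *superkernel*. Since $\varphi_f$ and $\varphi_K$ are continuous, the set of zero-bias matrices is

$$\mathcal Z=\{A\in\mathcal A:B_f(A)=0\}=\{A\in\mathcal A:A\Sigma_f\subset F_K\}.$$

It contains $0$, and it is compact by Lemma 1 below. Put $\Delta=\max_{A\in\mathcal Z}\det A$.

**Theorem 2.** *Let $f$ be any density and $K$ any kernel, both in $\mathcal L_2$.*

(a) *The sequence $A_{0,n}$ is bounded, and each of its limit points belongs to $\mathcal Z$ and has determinant $\Delta$. In particular, for scalar bandwidths,*

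$$h_{0,n}\to J_{f,K}:=\max\{h\ge0:h\Sigma_f\subset F_K\}.$$

(b) *We have $nh_{0,n}^d\to\infty$ and $nM_{f,n}(A_{0,n})\to R(K)/\Delta-R(f)$, the last limit being infinite if $\Delta=0$.*

For comparison, take $d=1$ and $K$ symmetric. CMNP use the constants

$$S_K=\inf\{t\ge0:\varphi_K(t)\neq1\},\qquad T_K=\inf\{r\ge0:\varphi_K\ne1\text{ a.e. on }[r,\infty)\},$$

$$C_f=\sup\{r\ge0:\varphi_f\ne0\text{ a.e. on }[0,r]\},\qquad D_f=\sup\Sigma_f.$$

Under their existence conditions, their Theorem 3 gives the limit $S_K/D_f$ if $S_K=0$, $D_f=\infty$, $S_K=T_K$ or $C_f=D_f$. Otherwise their proof only places the limit points in $[S_K/D_f,J_{f,K}]$. Theorem 2 says that the limit always exists and is the right endpoint. The two endpoints can differ.

**Example 1.** Let $f(x)=(1+\cos10x)(1-\cos x)/(\pi x^2)$, so that $\Sigma_f=[-1,1]\cup\pm[9,11]$. Let $\varphi_K$ be smooth, even and compactly supported, with $F_K=[-1,1]\cup\pm[4,6]\cup\pm[20,21]$. Then $\mathcal Z=[0,1/11]\cup[4/9,6/11]$, so $h_{0,n}\to6/11$. Here $S_K/D_f=1/11$, $S_K/C_f=1$ and $T_K/D_f=21/11$, so none of these ratios gives the limit.

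For $d\ge2$, the set $\Sigma_f$ may be bounded in some directions only. These directions form the subspace

$$W_f=\Big\{v\in\mathbb R^d:\sup_{t\in\Sigma_f}|v\cdot t|<\infty\Big\}.$$

**Theorem 3.** *Consider full bandwidths and a density $f\in\mathcal L_2$. Let $K\in\mathcal L_2$ be a superkernel such that $0\le\varphi_K\le1$ and all the sets $\{\varphi_K\ge c\}$ are convex.*

(a) *For every $n\ge n_0(f)$ and $G\in\mathcal Z$, the matrix $A_{0,n}-G/d$ is positive semidefinite.*

(b) *Every limit point of $A_{0,n}$ has range $W_f$. Thus $A_{0,n}\to0$ if and only if $W_f=\{0\}$.*

(c) *If $\Sigma_f$ is bounded, $A_{0,n}$ converges to the unique matrix $A_\infty$ of maximal determinant in $\mathcal Z$. If, moreover, $F_K$ is the unit ball, then $\{t:|A_\infty t|\le1\}$ is the Löwner ellipsoid of $\Sigma_f$, the centered ellipsoid of least volume containing it.*

The variation that proves (a), and the factor $d$, are modeled on the theory of extremal ellipsoids of John (1948). When $\{0\}\ne W_f\ne\mathbb R^d$, the sequence may have several limit points, so Theorem 2(a) cannot assert convergence for matrices in general.

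**Example 2.** Let $d=2$, with full bandwidths. Let $\varphi_K$ be smooth, compactly supported and radially nonincreasing, with $F_K$ the unit disc. Let $f_0(x)=\prod_{i=1}^2(1-\cos x_i)/(\pi x_i^2)$ and

$$f(x)=f_0(x)\Big[1+\sum_{j\ge1}b_j\cos(s_jx_1)\cos(\tau_jx_2)\Big],$$

where $s_j=1$ for odd $j$ and $s_j=0$ for even $j$. We show in Section 5 that, for suitable $b_j,\tau_j>0$, the $(1,1)$ entry of $A_{0,n}$ is below $0.36$ infinitely often and above $0.45$ infinitely often.

## 4. Rate of Decay of the Optimal Bandwidth

We now turn to kernels of finite order, under the following conditions.

**(K1)** $\varphi_K(u)\ne1$ for $u\ne0$, and $1-\varphi_K(u)=P(u)+o(|u|^k)$ as $u\to0$, where $P$ is continuous, positively homogeneous of degree $k>0$, and nonzero off the origin.

**(K2)** There is a positive random variable $Y$ with $E(Y^{-d}+Y^{2k})<\infty$ such that $Eq(Yu)\le1$ for all $u$.

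**(K3)** $\varphi_K(u)=O(|u|^{-\alpha})$ as $|u|\to\infty$, for some $\alpha>0$.

Every symmetric density with finite second moments satisfies (K1) with $k=2$. Condition (K2) holds with $Y=1$ whenever $0\le\varphi_K\le1$, which is the admissibility condition of Cline (1988). It also holds for many kernels whose Fourier transform changes sign.

**Proposition.** *Every bounded, radially nonincreasing density $K$ satisfies* (K2)*, for every $k>0$.*

Define

$$\theta_f=\inf_{A\in\mathcal A,\ \det A=1}\int|P(At)|^2\mu_f(dt),\qquad c_0(f,K)=\Big(\frac{d\,R(K)}{2k\,\theta_f}\Big)^{1/(2k+d)}.$$

We have $\theta_f>0$ (see (8) below), and $\theta_f$ is finite exactly when $\int|t|^{2k}\mu_f(dt)<\infty$. Otherwise $c_0(f,K)=0$. For $\alpha\le d$, put

$$r_n=\Big(\frac{\log n}{n}\Big)^{1/(2k+d)}\ \text{ if }\alpha=d,\qquad r_n=n^{-\alpha/\{d(2k+\alpha)\}}\ \text{ if }\alpha<d.\tag{3}$$

In both cases $n^{1/(2k+d)}r_n\to\infty$.

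**Theorem 4.** *Let the kernel $K\in\mathcal L_2$ satisfy* (K1)–(K3)*, and let $f$ be any density in $\mathcal L_2$.*

(a) *If $\alpha>d$, then $n^{1/(2k+d)}h_{0,n}\to c_0(f,K)$.*

(b) *If $\alpha\le d$, then $h_{0,n}=o(r_n)$.*

(c) *If $\alpha>d$ and the bandwidths are scalar, there is a constant $C_K$, depending only on $K$, with the following property. If $\sigma^2=E|X_1-EX_1|^2$ is finite and $n>C_K$, then every optimal bandwidth satisfies $h_{0,n}\le C_K\,\sigma\,n^{-1/(2k+d)}$.*

When $\theta_f<\infty$, part (a) is the classical equivalence of the exact and the asymptotically optimal bandwidths. The new case is $\theta_f=\infty$. There the squared bias may dominate the variance at the optimum, so the bandwidth cannot be located by balancing the two. Part (c) is a counterpart for the exact MISE, with an unspecified constant, of the maximal smoothing bound that Terrell (1990) obtained for the asymptotic MISE.

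The threshold $\alpha=d$ and the rates (3) are attained by standard kernels. For $p\ge0$, let $K_p$ be the density proportional to $(1-|x|^2)^p$ on the unit ball. Its Fourier transform is a multiple of $|u|^{-d/2-p}J_{d/2+p}(|u|)$, where $J_\nu$ is the Bessel function. Hence (see Stein and Weiss (1971, Chap. IV)), for some $a>0$,

$$\varphi_{K_p}(u)=a|u|^{-\alpha}\cos\Big(|u|-\frac{\alpha\pi}2\Big)+O(|u|^{-\alpha-1}),\qquad\alpha=p+\frac{d+1}2.\tag{4}$$

By the Proposition, Theorem 4 applies to $K_p$ with $k=2$ and this $\alpha$.

**Theorem 5.** *Consider scalar bandwidths and $K=K_p$ with $0\le p\le(d-1)/2$. Define $r_n$ by* (3)*, with $k=2$ and $\alpha$ as in* (4)*. For every positive sequence $\varepsilon_n\to0$ there is a bounded continuous density such that, for infinitely many $n$, every optimal bandwidth exceeds $\varepsilon_nr_n$.*

Taking $\varepsilon_n\to0$ slowly enough and using Theorem 4(a), we obtain a dichotomy.

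**Corollary.** *For scalar bandwidths and $K=K_p$, the sequence $n^{1/(d+4)}h_{0,n}$ is bounded for every density in $\mathcal L_2$ if and only if $p>(d-1)/2$. In that case it always converges.*

Thus the sharp worst-case rate for the uniform kernel on the line is $(\log n/n)^{1/5}$. For the Epanechnikov kernel $K_1$ it is $n^{-1/(d+4)}$ if $d\le2$, $(\log n/n)^{1/7}$ if $d=3$, and $n^{-(d+3)/\{d(d+11)\}}$ if $d\ge4$. The value $(d-1)/2$ is the critical index of Bochner–Riesz summability, above which $\varphi_{K_p}$ is integrable. We do not claim that the rates (3) are sharp for full bandwidths.

## 5. Proofs

Below, $\|A\|$ is the operator norm, and $c$, $C$ are positive constants that may change from line to line. We say that $f$ *selects* a set $O$ at $n$ if $\inf M_{f,n}<R(f)$ and all the minimizers of $M_{f,n}$ lie in $O$.

**Lemma 1.** *Let $f$ be a density and $K$ a kernel, both in $\mathcal L_2$.*

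(a) *$B_f$ and $Q_f$ are bounded and continuous on $\mathcal A$, $B_f(0)=0$, and $B_f(A)\to R(f)$ as $\|A\|\to\infty$.*

(b) *For $b<R(f)$, the bandwidths with $M_{f,n}(A)\le b$ form a compact set.*

(c) *If $O$ is open and $f$ selects $O$ at $n$, then so does every density in some $\mathcal L_2$ ball around $f$.*

**Proof.** Since $\varphi_K$ is bounded and continuous with $\varphi_K(0)=1$, only the last claim of (a) needs comment. If $\|A_j\|\to\infty$, every subsequence has a further one along which $A_j/\|A_j\|\to H\ne0$. Off the null set $\ker H$ we then have $|A_jt|\to\infty$, so $\varphi_K(A_jt)\to0$, and dominated convergence applies.

Part (b) follows from (a), because $M_{f,n}\ge B_f$ and $M_{f,n}(A)\to\infty$ as $\det A\to0$.

By (b), the infimum of $M_{f,n}$ off $O$ is strictly larger than its minimum. By (2) and the Cauchy–Schwarz inequality,

$$\sup_A|M_{g,n}(A)-M_{f,n}(A)|\le C\|g-f\|_2(\|g\|_2+\|f\|_2).$$

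These two facts give (c). ∎

We use part (c) through the following *gluing principle*. It is a gliding hump argument of the kind familiar from slow convergence results such as Devroye (1983). Suppose that bounded continuous densities $f_j$, increasing integers $n_j$ and open sets $O_j$ can be chosen successively so that $f_j$ selects $O_j$ at $n_j$, with $\|f_j-f_{j-1}\|_1+\|f_j-f_{j-1}\|_\infty$ as small as we wish. Let $\rho_i\le1$ be the radius given by (c) for $f_i$, and make this sum at most $2^{-j}\min_{i<j}\rho_i$. Then $f_j$ converges uniformly, in $\mathcal L_1$ and in $\mathcal L_2$ to a bounded continuous density $f$ with $\|f-f_j\|_2<\rho_j$. Hence $f$ selects $O_j$ at $n_j$ for every $j$.

**Proof of Theorem 1.** (a) We have $M_{f,n}(hI)\to R(f)$ as $h\to\infty$. By Lemma 1(b), a minimizer therefore exists if and only if $M_{f,n}(A)\le R(f)$ for some bandwidth $A$. This property persists as $n$ increases. It holds for large $n$, because $M_{f,n}(hI)$ decreases to $B_f(hI)$, which is less than $R(f)$ for small $h$.

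(b) Put $\bar K(x)=K(-x)$ and $L_n=R(K)/n+(1-1/n)K*\bar K-2K$. Expanding the square in the MISE gives

$$\det A\,[M_{f,n}(A)-R(f)]=E\,L_n\big(A^{-1}(X_1-X_2)\big).\tag{5}$$

The function $L_n$ is bounded and continuous at zero. For $A=hI$ and $h\to\infty$, the right side of (5) tends to $L_n(0)=R(K)-2K(0)<0$, so a minimizer exists.

(c) Let $N$ be a standard normal vector, and put $\ell(H)=EL_n(HN)$ whenever $H^{-1}$ is a bandwidth. Then $|\ell|\le\Lambda:=\sup|L_n|$, and $\ell(H)\to L_n(0)\ge0$ as $\|H\|\to0$.

Also, $\ell(H)\to R(K)/n$ as $\|H\|\to\infty$. In the scalar case this holds because $K$ and $K*\bar K$ are integrable. Otherwise both functions vanish at infinity, and we argue as in Lemma 1(a).

Put $a=R(K)/(2n)$, and choose $\rho$ so that $\ell(H)\ge a$ for $\|H\|\ge\rho$. Choose $\varepsilon\in(0,1)$ with $\varepsilon+\Lambda\varepsilon/(1-\varepsilon)<a$, and $\delta_j>0$ so that $\ell(H)\ge-\varepsilon(1-\varepsilon)^j$ for $\|H\|\le\delta_j$. Take $\sigma_1=1$ and $\sigma_j\ge\sigma_{j-1}\max(2,\sqrt2\rho/\delta_j)$.

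Let $f$ be the density of $\sigma_IN$, where $I$ is independent of $N$ and $P(I\le j)=\{1-(1-\varepsilon)^j\}^{1/2}$. It is bounded, since $\sigma_j\ge1$. If $I_1,I_2$ are independent copies of $I$, then $X_1-X_2$ is distributed as $\tau N$, with $\tau^2=\sigma_{I_1}^2+\sigma_{I_2}^2$. The index $I^*=\max(I_1,I_2)$ satisfies $P(I^*>j)=(1-\varepsilon)^j$ and $\sigma_{I^*}\le\tau\le\sqrt2\sigma_{I^*}$.

Given a bandwidth $A$, let $j\ge0$ be the number of indices $i$ with $\sigma_i\|A^{-1}\|<\rho$. If $I^*>j$, then $\|\tau A^{-1}\|\ge\rho$. If $I^*<j$, then $\|\tau A^{-1}\|\le\sqrt2\rho\sigma_{j-1}/\sigma_j\le\delta_j$. The right side of (5) equals $E\ell(\tau A^{-1})$, so it is at least

$$a(1-\varepsilon)^j-\Lambda\varepsilon(1-\varepsilon)^{j-1}-\varepsilon(1-\varepsilon)^j>0.$$

Thus $M_{f,n}>R(f)$ everywhere, and there is no minimizer. ∎

**Proof of Theorem 2.** As in CMNP, $\limsup_n M_{f,n}(A_{0,n})\le B_f(hI)$ for each $h>0$, so the minimal MISE tends to zero. Since $Q_f$ is bounded, (2) gives $n\det A_{0,n}\to\infty$. Also $B_f(A_{0,n})\to0$. By Lemma 1(a), the sequence $A_{0,n}$ is bounded and its limit points lie in $\mathcal Z$. Because $Q_f=R(f)$ on $\mathcal Z$, it follows that

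$$Q_f(A_{0,n})\to R(f),\qquad\limsup_n\det A_{0,n}\le\Delta.$$

If $\Delta=0$, the remaining claims follow from (2). If $\Delta>0$, compare $A_{0,n}$ with a matrix $G\in\mathcal Z$ of determinant $\Delta$:

$$\frac{R(K)}{\det A_{0,n}}-Q_f(A_{0,n})\le nM_{f,n}(A_{0,n})\le nM_{f,n}(G)=\frac{R(K)}\Delta-R(f).$$

This gives $\liminf_n\det A_{0,n}\ge\Delta$, and then the limit of $nM_{f,n}(A_{0,n})$. ∎

**Proof of Theorem 3.** (a) Let $A$ be optimal, $G\in\mathcal Z$, and $A_s=(1-s)A+sG$ for $0\le s<1$. For $t\in\Sigma_f$ we have $\varphi_K(Gt)=1$, so convexity of the level sets gives $\varphi_K(A_st)\ge\varphi_K(At)$. The function $y\mapsto(1-y)^2-y^2/n$ decreases on $[0,1]$. Hence $B_f-Q_f/n$ is no larger at $A_s$ than at $A$, and optimality forces $\det A_s\le\det A$.

Differentiating at $s=0$ gives $\operatorname{tr}(A^{-1}G)\le d$. The positive semidefinite matrix $A^{-1/2}GA^{-1/2}$ therefore has all its eigenvalues at most $d$, which is (a).

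(b) Let $A$ be a limit point. Since $A\Sigma_f\subset F_K$ is bounded and $A$ is symmetric, the range of $A$ is contained in $W_f$. Conversely, if $v\in W_f$, then $\varepsilon vv^{\mathsf T}\in\mathcal Z$ for small $\varepsilon>0$. By (a), $A-\varepsilon vv^{\mathsf T}/d$ is positive semidefinite. So $v$ is orthogonal to $\ker A$ and lies in the range of $A$.

(c) Here $\varepsilon I\in\mathcal Z$ for small $\varepsilon$, so $\Delta>0$. The set $\mathcal Z$ is convex because $F_K$ is, and $\log\det$ is strictly concave on positive definite matrices. The maximizer is thus unique, and Theorem 2 gives convergence. If $F_K$ is the unit ball, $A\in\mathcal Z$ means that $\Sigma_f\subset\{t:|At|\le1\}$, and the volume of this ellipsoid is proportional to $1/\det A$. ∎

**Proof for Example 2.** Take $\sum b_j\le1$ and $\tau_j>\tau_{j-1}+2$, with $\tau_0=0$. Let $f_j$ be the density obtained by keeping the first $j$ terms of the series. Whatever the $b_i>0$,

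$$\Sigma_{f_j}=[-1,1]^2\cup\bigcup_{i\le j}\big\{t:|t_1|\le1+s_i,\ \big||t_2|-\tau_i\big|\le1\big\}.$$

By Theorem 3(c) and symmetry, the optimal bandwidths for $f_j$ converge to the matrix $\operatorname{diag}(a,b)\in\mathcal Z$ with largest product $ab$.

For odd $j$ the constraint is $4a^2+b^2(\tau_j+1)^2\le1$, so $a=8^{-1/2}<0.36$. For even $j$ the constraints are

$$a^2+b^2(\tau_j+1)^2\le1,\qquad4a^2+b^2(\tau_{j-1}+1)^2\le1.$$

They force $a\le1/2$. Any fixed $a<1/2$ is feasible with $b=\sqrt{1-a^2}/(\tau_j+1)$ once $\tau_j$ is large. As $a\sqrt{1-a^2}$ increases on $[0,1/2]$, the maximizing $a$ exceeds $0.45$ for large $\tau_j$.

At step $j$, choose first $\tau_j$, then $b_j$ small, then $n_j$ large, and apply the gluing principle. ∎

**Proof of the Proposition.** We use the fact that a convolution of radially nonincreasing densities is radially nonincreasing (Anderson (1955)). Let $L_1=K$ and $L_2=K*K$, and for $v>0$ put

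$$G_i(v)=v^d\int L_i(y)e^{-v^2|y|^2/2}dy=\int L_i(y/v)e^{-|y|^2/2}dy.$$

Both functions are bounded and nondecreasing, with $G_i(v)\le v^d$. Moreover $G_2\le G_1$, because the convolution of $K$ with a centered isotropic normal density is largest at zero.

Let $\varrho(z)$ be the radius of the ball $\{K>z\}$, so that $\int\varrho(z)^ddz<\infty$. Writing $K$ as an integral of indicators of these balls, we get

$$L_2(0)-L_2(y)\le\|K\|_\infty\|K-K(\cdot+y)\|_1\le C|y|\int_0^{\|K\|_\infty}\varrho(z)^{d-1}dz\le C|y|.$$

Hence $G_2(\infty)-G_2(v)\le C/v$, and so $\int_0^\infty v^\delta dG_2(v)\to G_2(\infty)$ as $\delta\downarrow0$.

Put $G=2G_1-G_2$ and $D(r)=\int_0^rv^\delta dG(v)$. We claim that $D\ge0$ if $\delta>0$ is small. Choose $r_0$ with $2G_1(r_0)>G_2(\infty)$. For $r\ge r_0$,

$$D(r)\ge2\int_0^{r_0}v^\delta dG_1(v)-\int_0^\infty v^\delta dG_2(v),$$

and the right side is positive for small $\delta$. On $(0,r_0]$ we have $cv^d\le G_1(v)\le G(v)\le2v^d$. So for $r\le r_0$,

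$$D(r)=r^\delta G(r)-\delta\int_0^rv^{\delta-1}G(v)dv\ge r^{d+\delta}(c-2\delta/d).$$

This proves the claim.

The Fourier transform of $2L_1-L_2$ is $1-q(u)$, which we write as $w(|u|)$. By Parseval's identity, for a constant $c_d>0$,

$$G(v)=c_d\int_0^\infty w(x)x^{d-1}e^{-x^2/(2v^2)}dx,\qquad G'(v)=c_dv^{d-1}\int_0^\infty w(vs)s^{d+1}e^{-s^2/2}ds.$$

Let $S$ have density proportional to $s^{d+1}e^{-s^2/2}$ on $(0,\infty)$. Let $U$ be independent of $S$, with density proportional to $u^{d+\delta-1}$ on $(0,1)$. Then $D(r)$ is a positive multiple of $r^{d+\delta}Ew(rUS)$. Thus $Y=US$ satisfies $Eq(Yu)\le1$. It has finite moments of order $-d$ and of all positive orders. ∎

The next lemma is the main step towards Theorem 4. We compare the optimal bandwidth with random rescalings of itself. This controls the mass of $\mu_f$ at all high frequencies, and through it the low frequency part of the bias.

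**Lemma 2.** *Assume* (K1)–(K3)*. Let $A$ be optimal for $f$ and $n$, and put $\lambda=1/(n\det A)$. Then*

$$\int_{|At|\le1}|At|^{2k}\mu_f(dt)\le C\rho(\lambda),\qquad\rho(\lambda)=\begin{cases}\lambda,&\alpha>d,\\ \lambda\log(1/\lambda),&\alpha=d,\\ \lambda^{\alpha/d},&\alpha<d.\end{cases}$$

*If $\alpha>d$, the constant $C$ depends only on $K$. If $\alpha\le d$, we require $\lambda\le1/2$, and $C$ may also depend on $R(f)$.*

**Proof.** For every $s>0$, (2) gives

$$B_f(A)\le M_{f,n}(A)\le M_{f,n}(sA)\le B_f(sA)+R(K)\lambda s^{-d}.$$

Let $\nu$ be the image of $\mu_f$ under $t\mapsto At$, and let $\bar q(u)=Eq(Yu)$. Taking $s=Y/x$ and averaging, we get

$$\int[q(u)-\bar q(u/x)]\,\nu(du)\le R(K)E(Y^{-d})\,\lambda x^d\qquad(x>0).\tag{6}$$

By (K1) and the boundedness of $q$, we have $q(u)\le C|u|^{2k}$ for all $u$. So (K2) and (K3) give constants $C_1$, $C_2$ with

$$\bar q(u)\le\min(1,C_1|u|^{2k}),\qquad q(u)\ge1-2|\varphi_K(u)|\ge1-C_2|u|^{-\alpha}.$$

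Choose $L\ge1$ with $C_2L^{-\alpha}\le1/4$. By (K1), there is $c_1\in(0,1]$ such that $q(u)\ge c_1|u|^{2k}$ for $|u|\le L$. Choose $\kappa$ with $C_1\kappa^{-2k}\le c_1/2$.

For $r\ge L$, take $x=\kappa r$ in (6). The integrand is at least

$$\begin{cases}c_1|u|^{2k}/2,&|u|\le L,\\ 1/2-C_2|u|^{-\alpha},&L<|u|\le r,\\ -C_2|u|^{-\alpha},&|u|>r.\end{cases}$$

Put $m(r)=\nu\{L<|u|\le r\}$ and $T=C_2\int_{|u|>L}|u|^{-\alpha}\nu(du)$, which is finite. We obtain

$$c_1\int_{|u|\le L}|u|^{2k}\nu(du)+m(r)\le2T+C_3\lambda r^d\qquad(r\ge L),\tag{7}$$

where all the constants so far depend only on $K$. Since also $m(r)\le R(f)$, Fubini's theorem yields

$$T=C_2\alpha\int_L^\infty\frac{m(r)}{r^{\alpha+1}}dr\le\frac T2+C_2\alpha\int_L^\infty\frac{\min\{C_3\lambda r^d,R(f)\}}{r^{\alpha+1}}dr.$$

If $\alpha>d$, bound the minimum by its first term. Otherwise split the integral at $\lambda^{-1/d}$. In each case $T\le C\rho(\lambda)$. Now apply (7) with $r=L$. ∎

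**Proof of Theorem 4.** By (K1), $F_K=\{0\}$. Hence $\mathcal Z=\{0\}$, and $A_{0,n}\to0$ by Theorem 2. If $v$ is a unit eigenvector for the largest eigenvalue of $A$, then $|At|\ge\|A\|\,|v\cdot t|$. By compactness of the unit sphere,

$$\int_{|t|\le1}|At|^{2k}\mu_f(dt)\ge c\|A\|^{2k}\qquad(A\in\mathcal A),\tag{8}$$

with $c$ depending on $f$. In particular, $B_f(A)\ge c\|A\|^{2k}$ for $\|A\|\le1$.

*The case $\theta_f<\infty$.* Put $\delta_n=n^{-1/(2k+d)}$. If bandwidths $H_n$ converge to a nonsingular $H$, then (2) and dominated convergence give

$$\delta_n^{-2k}M_{f,n}(\delta_nH_n)\to a(H):=\frac{R(K)}{\det H}+\int|P(Ht)|^2\mu_f(dt).$$

Take $H_n=A_{0,n}/\delta_n$. Comparison with $\delta_nI$ shows that the left side is bounded. Hence $\det H_n$ is bounded away from zero and, by (8), $\|H_n\|$ is bounded. Every limit point of $H_n$ is therefore a bandwidth minimizing $a$.

Write such a point as $h\bar H$ with $\det\bar H=1$. Then $\bar H$ must attain $\theta_f$, and $h$ must minimize $R(K)h^{-d}+\theta_fh^{2k}$. So $h=c_0(f,K)$. This proves (a), and also (b) because $\delta_n=o(r_n)$.

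*The case $\theta_f=\infty$.* Put $\bar A_n=A_{0,n}/h_{0,n}$ and

$$\Theta_n=\int_{|A_{0,n}t|\le1}|\bar A_nt|^{2k}\mu_f(dt).$$

Suppose that $\Theta_n$ is bounded along a subsequence. By (8), $\bar A_n$ then has a limit point $\bar A$ along it, with $\det\bar A=1$. Fatou's lemma gives $\int|\bar At|^{2k}\mu_f(dt)<\infty$, contradicting $\theta_f=\infty$. So $\Theta_n\to\infty$.

Since $nh_{0,n}^d\to\infty$, Lemma 2 now gives

$$h_{0,n}^{2k}=o\big(\rho(n^{-1}h_{0,n}^{-d})\big).$$

For $\alpha>d$, this says that $nh_{0,n}^{2k+d}\to0$. For $\alpha=d$, it gives $nh_{0,n}^{2k+d}=o(\log n)$, because $h_{0,n}\le1$ eventually. For $\alpha<d$, it says that $h_{0,n}^{2k+\alpha}=o(n^{-\alpha/d})$. This completes (a) and (b).

(c) We have $|\varphi_f(t)|^2=E\cos\{t\cdot(X_1-X_2)\}\ge1-\sigma^2|t|^2$. Put $b=\max(h_{0,n},\sigma)$, and restrict the integral in Lemma 2 to $|t|\le1/(2b)$. This gives $n(h_{0,n}/b)^{2k+d}\le C$, with $C$ depending only on $K$. For $n>C$ we must have $b=\sigma$, and the bound follows. ∎

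**Proof of Theorem 5.** We add to a smooth density many small oscillations, with frequencies chosen so that one particular bandwidth $h_*$ sends all of them to positive lobes of $\varphi_K$. For $h\le h_*/2$ their contributions largely cancel.

Let $g$ be a bounded continuous density with $\Sigma_g\subset\{|t|\le D\}$, where $D\ge1$, and let $\eta\in(0,1)$. We prove the following.

*Claim. There is $\gamma>0$ such that, for every large $n$, some continuous density $f=g(1+\psi)$, with $\|\psi\|_\infty\le\eta$ and $\Sigma_f$ bounded, selects $(\gamma r_n/2,\infty)$ at $n$.*

The theorem follows by applying the claim repeatedly, each time with $n$ so large that $\varepsilon_n<\gamma/2$, and using the gluing principle. Since $K_p$ satisfies (1), the proof of Theorem 1(b) shows that $\inf M_{f,n}<R(f)$ always holds. So we need only locate the minimizers.

*Step 1: the perturbation.* Put $\vartheta=\alpha\pi/2$ and $z_m=2\pi m+\vartheta$. Fix a smooth nonzero function $\xi\ge0$ with compact support in $(1,2)$. By (4), we can fix $j_0\ge1$ so that

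$$\varphi_K(u)\ge cm^{-\alpha}\ \text{ if }m\ge2^{j_0}\text{ and }\big||u|-z_m\big|\le1,\qquad\sum_m\xi(m/2^j)^2\ge c2^j\ \text{ if }j\ge j_0.\tag{9}$$

There are signs $\omega_m=\pm1$, the Rudin–Shapiro signs, such that $|\sum_{m=1}^N\omega_me^{imx}|\le5\sqrt N$ for all $N$ and $x$ (Rudin (1959)). For parameters $h_*\le1/D$, $\beta>0$ and $j_1\ge j_0$, define

$$b_m=\sum_{j=j_0}^{j_1}\big(\beta2^{j(d-1)}\big)^{1/2}\xi(m/2^j),\qquad\psi(x)=\sum_m\omega_mb_m\cos(z_mx_1/h_*).$$

For each $m$, at most one term of $b_m$ is nonzero. Summation by parts in each dyadic block gives

$$\|\psi\|_\infty\le C\sum_{j\le j_1}(\beta2^{jd})^{1/2}\le C_4(\beta2^{j_1d})^{1/2}.\tag{10}$$

We shall make the right side at most $\eta$.

Let $e_1$ be the first coordinate vector. The set $\Sigma_g$ and its translates by $\pm z_me_1/h_*$, $m\ge1$, are pairwise disjoint. Hence $f=g(1+\psi)$ is a density, and $\mu_f$ is the sum of $\mu_g$ and its translates with weights $b_m^2/4$. Put $w=1-q=2\varphi_K-\varphi_K^2$ and $s=h/h_*$. Since $w$ and $\mu_g$ are even, (2) becomes

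$$M_{f,n}(h)-R(f)+R(g)=B_g(h)-\Gamma(h)+\frac{R(K)}{nh^d}-\frac{Q_f(h)}n,\tag{11}$$

where

$$\Gamma(h)=\frac12\sum_mb_m^2\int w(ht+sz_me_1)\,\mu_g(dt).$$

We have $0\le Q_f\le R(f)\le4R(g)$. Also $w\ge\varphi_K$ wherever $\varphi_K\ge0$, so (9) gives

$$\Gamma(h_*)\ge c\beta\sum_{j=j_0}^{j_1}2^{j(d-\alpha)}.\tag{12}$$

*Step 2: cancellation at smaller bandwidths.* We show that

$$\Gamma(h)\le C_5\,\beta s^{-d}\qquad(0<s\le1/2),\tag{13}$$

with $C_5$ independent of $h_*$, $\beta$ and $j_1$.

The function $G(x)=\int e^{it\cdot x}\mu_g(dt)$ is smooth, with bounded derivatives of all orders. Let $k_h(y)$ be the integral of $K(x)G(hx)$ over $x_2,\dots,x_d$ with $x_1=y$. For $d=1$ this means $k_h(y)=K(y)G(hy)$. For $d\ge2$ and $|y|<1$,

$$k_h(y)=K(0)(1-y^2)^{p+(d-1)/2}\int_{|v|<1}(1-|v|^2)^p\,G\big(hy,h\sqrt{1-y^2}\,v\big)dv.$$

Put $\ell(y)=k_h(y)e^{is\vartheta y}$. This function vanishes off $[-1,1]$, is bounded, and has bounded derivatives up to order $d$ on $[-1/2,1/2]$, uniformly in $h\le1$ and $s\le1/2$. So it differs from its Taylor polynomial of degree $d-1$ at zero by at most $C|y|^d$, for all real $y$.

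Let $\chi=\xi^2$. From $w\le2\varphi_K$ and Fubini's theorem,

$$\Gamma(h)\le\beta\sum_NN^{d-1}|U_N|,\qquad U_N=\int\ell(y)\sum_m\chi(m/N)e^{2\pi imsy}dy,$$

where $N$ runs over $2^{j_0},\dots,2^{j_1}$. The function $\hat\chi(y)=\int\chi(v)e^{2\pi ivy}dv$ is a Schwartz function. All its moments vanish, because $\chi=0$ near the origin. For $|y|\le1$ we have $|sy|\le1/2$, so Poisson's summation formula gives

$$\sum_m\chi(m/N)e^{2\pi imsy}=N\sum_{l\in\mathbb Z}\hat\chi\big(N(sy-l)\big)=N\hat\chi(Nsy)+O(N^{-d}).$$

The integral $\int\ell(y)\hat\chi(Nsy)dy$ is bounded. Subtracting the Taylor polynomial from $\ell$ does not change it, so it is also $O((Ns)^{-d-1})$. Consequently,

$$N^{d-1}|U_N|\le CN^d\min\{1,(Ns)^{-d-1}\}+C/N.$$

Summing separately over dyadic $N\le1/s$ and $N>1/s$ proves (13).

*Step 3: choice of the parameters.* Take

$$h_*=\gamma r_n,\qquad\beta=\frac{R(K)}{C_5\,nh_*^d},$$

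and let $j_1$ be the largest integer for which the right side of (10) is at most $\eta$. For fixed $\gamma$ and large $n$, we have $h_*\le1/D$ and $j_1\ge j_0$.

For $h\le h_*/2$, (13) says that $\Gamma(h)\le R(K)/(nh^d)$. So the right side of (11) is at least $-4R(g)/n$ for all such $h$.

At $h=h_*$, since $B_g(h)\le Ch^4$, the right side of (11) is at most

$$C\gamma^4r_n^4+C_5\beta-\Gamma(h_*).\tag{14}$$

If $\alpha<d$, then $2^{j_1}\ge c\beta^{-1/d}$, and (12) gives $\Gamma(h_*)\ge c\beta^{\alpha/d}$. If $\alpha=d$, then $\log(1/\beta)\sim4(\log n)/(d+4)$, and (12) gives $\Gamma(h_*)\ge c\beta\log n$ for large $n$. By (3), in both cases

$$\Gamma(h_*)\ge c\gamma^{-\alpha}r_n^4\ \text{ for large }n,\qquad\Gamma(h_*)/\beta\to\infty,\qquad n\beta\to\infty,$$

where $c$ does not depend on $\gamma$.

Fix $\gamma$ so small that $C\gamma^4\le c\gamma^{-\alpha}/2$. Then (14) is at most $C_5\beta-\Gamma(h_*)/2$, which is less than $-4R(g)/n$ for large $n$. Hence $h_*$ is strictly better than every $h\le h_*/2$, which proves the claim. ∎
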